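# A short proof of sharp transport identification with unknown Gaussian covariance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schubr determined how accurately a density with two-sided potential-curvature bounds can be recovered, in quadratic Wasserstein distance, from its convolution with a Gaussian of unknown covariance. His proof is a reduction to a known-noise inverse theorem from a separate paper. We prove the full statement directly, including the exponent $3/2$ and both lower bounds. The upper bound comes from integrating one convolution identity against one test function, which is built from the midpoints of an optimal coupling. It needs only a bounded Hessian and a third moment, so it also holds without log-concavity.

Keywords: Gaussian deconvolution; partial identification; Wasserstein distance; Moreau envelope.
2020 Mathematics Subject Classification: 62G07; 49Q22, 60E15.

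## 1 Introduction and statement of results

Gaussian noise of unknown covariance hides a latent law in two ways. It damps high frequencies, and it can exchange covariance with the latent law without changing what is observed. The main theorem of Schubr [14] gives the exact order of both effects. This note gives a self-contained proof of that theorem.

Let $\gamma_A$ denote the law $N(0,A)$, where $A\succeq0$ may be singular. The Wasserstein distances $W_1,W_2$ use the Euclidean norm. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. We identify a density with its law.

Given $d\ge1$, $S>0$ and $0<c<1<C<\infty$, let $\mathcal F_\zeta$ consist of the centered probability densities $f=e^{-V}$ on $\mathbb R^d$ with

$$V\in C^2,\qquad cI\preceq D^2V\preceq CI,\qquad \|\mathrm{Cov}(f)-I\|_{\mathrm F}\le\zeta .$$

Noise covariances range over $\mathcal K_S=\{0\preceq A\preceq SI\}$. Write $\ell(\delta)=[\log(1/\delta)]^{-3/2}$ on $(0,1)$, with $\ell(0)=0$. The identification modulus is

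$$\omega(\zeta,\delta)=\sup\big\{W_2(f,g):\ f,g\in\mathcal F_\zeta,\ \Sigma,\Lambda\in\mathcal K_S,\ W_1(f*\gamma_\Sigma,g*\gamma_\Lambda)\le\delta\big\}.$$

**Theorem 1.1** (Sharp identification modulus, [14, Theorem 1.1])**.** *For suitable positive constants $k,K,\zeta_0,\delta_0$ determined by $d,c,C,S$,*

$$k[\zeta+\ell(\delta)]\le\omega(\zeta,\delta)\le K[\zeta+\ell(\delta)]\qquad(0\le\zeta\le\zeta_0,\ \ 0\le\delta\le\delta_0).$$

*Moreover, each quadruple $(f,g,\Sigma,\Lambda)$ admitted in the definition of $\omega(\zeta,\delta)$ obeys*

$$W_2(f,g)\le K\big[\min\{\zeta,\|\Sigma-\Lambda\|_{\mathrm F}\}+\ell(\delta)\big].\tag{1}$$

We obtain the upper bound on a larger class.

**Proposition 1.2** (Inverse bound without convexity)**.** *Let $f,g$ be centered probability densities with third absolute moments at most $M$, each of the form $e^{-V}$ with $V\in C^2(\mathbb R^d)$ and $\|D^2V\|\le C$. If $\Sigma,\Lambda\in\mathcal K_S$ and $W_1(f*\gamma_\Sigma,g*\gamma_\Lambda)\le\delta<1$, then*

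$$W_2(f,g)\le K\big[\min\{\|\mathrm{Cov}(f)-\mathrm{Cov}(g)\|_{\mathrm F},\ \|\Sigma-\Lambda\|_{\mathrm F}\}+\ell(\delta)\big],$$

*where $K$ depends only on $d,C,S,M$.*

The idea is to bound $W^2=W_2(f,g)^2$ by a linear expression $4\int u\,(f-g)$, in which $\nabla u$ is Lipschitz and has size $W$ under both laws. Linearity lets us deconvolve with signed kernels, so no intermediate object has to be a probability law. At bandwidth $h$, one derivative of $u$ and two derivatives of the density give a bias of order $h^3W$. The noise permits $h\asymp[\log(1/\delta)]^{-1/2}$, which accounts for the exponent $3/2$. The mismatch $\Sigma-\Lambda$ appears as the second moment of a kernel.

### 1.1 Relation to earlier work

The proof in [14] imports the exponent $3/2$ from [15], where the noise is known and scalar and the inputs are isotropic. To reach that setting, it smooths the inputs by the positive and negative parts of $\Sigma-\Lambda$. It controls their curvature by the Brascamp–Lieb inequality and their displacement by the Benamou–Brenier formula. It then aligns covariances and whitens. Our argument uses neither the imported theorem nor any step of this reduction. We know [15] only through its description in [14].

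Both lower-bound mechanisms are those of [14]. The exchange of Gaussian covariance is classical (see Matias [6]), and we use the same Gaussian pair as [14]. An oscillation of amplitude $T^{-2}$ with a low-frequency correction is the construction of [15]. We make the oscillation odd, so that only the mean needs correcting.

Band-limited deconvolution kernels are standard; see Fan [5]. Caillerie et al. [3] and Dedecker and Michel [4] use them to obtain the Wasserstein rate $(\log n)^{-1/2}$ for Gaussian noise under moment conditions. Rousseau and Scricciolo [13] prove inversion inequalities for $W_1$ by kernel smoothing. The gain of one derivative in $W_2$ is familiar from comparisons with negative-order norms, as in Peyre [10] and Niles-Weed and Berthet [9]. Such comparisons are usually applied to densities that are comparable or bounded below, and ours need be neither.

The closest precedent for Lemma 2.1 is the inequality $W_2^2\le4Z_2$ for the second Zolotarev distance. It is due to Rio [11] on the line and to Bołbotowski and Bouchitté [2] in all dimensions. We also need $L^2$ bounds on the gradient of the test function, so we construct one explicitly. The construction uses Minty's parametrization of monotone sets [8], a known tool for optimal plans [7]. The sub-Gaussian score bound behind Lemma 2.2 is also known; see Altschuler and Chewi [1].

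## 2 Analytic tools

Besides the existence of optimal couplings and Kantorovich–Rubinstein duality, we quote two textbook facts.

* **Knott–Smith criterion** [16, Theorem 2.12]. If $(X,Y)$ is a $W_2$-optimal coupling of laws with finite second moments, then $Y\in\partial\psi(X)$ almost surely, for some proper lower semicontinuous convex function $\psi$.
* **Moreau decomposition** [12, Theorem 31.5]. For such a $\psi$, every $w\in\mathbb R^d$ is uniquely a sum $x+y$ with $y\in\partial\psi(x)$. The envelope $\Psi(w)=\inf_{x'}\{\psi(x')+\frac12|w-x'|^2\}$ is differentiable, and $\nabla\Psi(w)=y$.

The letter $K$ denotes constants that depend only on the fixed parameters and may change from line to line.

**Lemma 2.1** (Midpoint test function)**.** *Let $f,g$ be probability densities with finite second moments, and let $W=W_2(f,g)$. There is a function $u$ with $1$-Lipschitz gradient such that*

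$$\int u\,(f-g)\ge\frac{W^2}{4},\qquad \|\nabla u\|_{L^2(f)}\le W,\qquad \|\nabla u\|_{L^2(g)}\le W.$$

*Proof.* Take an optimal coupling $X\sim f$, $Y\sim g$, with $\psi,\Psi$ as above. Set $u(z)=\frac12[|z|^2-\Psi(2z)]$. Every point has the form $(x+y)/2$ with $y\in\partial\psi(x)$, and

$$\nabla u\Big(\frac{x+y}{2}\Big)=\frac{x-y}{2}.$$

For two such pairs, convexity gives $(x-x')\cdot(y-y')\ge0$. Hence $|(x-x')-(y-y')|\le|(x-x')+(y-y')|$, so $\nabla u$ is $1$-Lipschitz.

Write $X=Z+H$ and $Y=Z-H$. Then $\nabla u(Z)=H$, and the Lipschitz bound gives

$$\big|u(Z\pm H)-u(Z)\mp|H|^2\big|\le\tfrac12|H|^2,\qquad|\nabla u(Z\pm H)|\le2|H|.$$

In particular $u(X)-u(Y)\ge|H|^2$. All three claims follow from $\mathbb E|H|^2=W^2/4$. □

**Lemma 2.2** (Exponential moment of the score)**.** *If $f=e^{-V}$ is a probability density with $V\in C^2$ and $D^2V\preceq CI$, then $\int e^{4|\nabla V|}f\le2d\,e^{8dC}$.*

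*Proof.* By Taylor's formula, for each $z$,

$$1=\int f(x-z)\,dx\ge e^{-C|z|^2/2}\int e^{z\cdot\nabla V}f .$$

Apply this to the $2d$ vectors $z=\pm4\sqrt d\,e_i$, and use $|y|\le\sqrt d\max_i|y_i|$. □

Fix an even smooth function $\chi:\mathbb R^d\to[0,1]$, supported in the unit ball and equal to one near the origin. For a bandwidth $0<h\le1$ and any symmetric matrix $A$, define a real Schwartz function $\kappa_A$ by its Fourier transform,

$$\widehat\kappa_A(\xi)=\chi(h\xi)\,e^{-\xi^{\mathsf T}A\xi/2}.$$

No sign condition is placed on $A$. Clearly $\gamma_\Sigma*\kappa_A=\kappa_{\Sigma+A}$ for $\Sigma\succeq0$.

**Lemma 2.3** (Kernel moments)**.** *We have $\int\kappa_A=1$, $\int z\,\kappa_A=0$, $\int zz^{\mathsf T}\kappa_A=A$, and*

$$\int|z|^j|\kappa_A(z)|\,dz\le Kh^je^{\|A\|/h^2},\qquad0\le j\le6.\tag{2}$$

*Proof.* The identities are read off from $\widehat\kappa_A$ near zero. For (2), put $\alpha=\|A\|/h^2$. The Fourier transform of $z\mapsto h^d\kappa_A(hz)$ is $\chi(\xi)e^{-\xi^{\mathsf T}A\xi/(2h^2)}$. It is supported in the unit ball, and its derivatives up to order $d+7$ are bounded by $K(1+\alpha)^{d+7}e^{\alpha/2}\le Ke^{\alpha}$. Integration by parts in the inversion formula gives $|h^d\kappa_A(hz)|\le Ke^\alpha(1+|z|)^{-d-7}$, which implies (2). □

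**Lemma 2.4** (Third-order bias)**.** *Let $f$ be as in Proposition 1.2. Suppose that $\nabla u$ is $1$-Lipschitz, $\|\nabla u\|_{L^2(f)}\le W$ and $\|A\|\le h^3$. Then*

$$\Big|\int u\,(f*\kappa_A-f)\Big|\le K(h^3W+h^6).$$

*Proof.* Put $F(z)=\int u(x+z)f(x)\,dx$, so that

$$\nabla F(z)=\int\nabla u(x+z)f(x)\,dx=\int\nabla u(x)f(x-z)\,dx.\tag{3}$$

The first expression shows that $\nabla F$ is $1$-Lipschitz. We shall differentiate the second. For $|z|\le1$, the Hessian bound gives

$$|\nabla V(x-z)|\le|\nabla V(x)|+C,\qquad f(x-z)\le e^{|\nabla V(x)|+C/2}f(x).$$

Since $\nabla f=-f\nabla V$ and $D^2f=f\,(\nabla V\nabla V^{\mathsf T}-D^2V)$, it follows that

$$|D^jf(x-z)|\le Ke^{2|\nabla V(x)|}f(x),\qquad j=0,1,2,\quad|z|\le1.$$

By Cauchy–Schwarz and Lemma 2.2, $\int|\nabla u|\,e^{2|\nabla V|}f\le KW$. Dominated convergence in (3) now shows that $F$ is $C^3$ on the open unit ball, with second and third derivatives bounded there by $KW$.

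Let $R$ be $F$ minus its quadratic Taylor polynomial at zero. For $|z|<1$ we have $|R(z)|\le KW|z|^3$. For $|z|\ge1$ the Lipschitz bound on $\nabla F$ gives $|R(z)|\le|z|^2\le|z|^6$. Thus $|R(z)|\le KW|z|^3+|z|^6$ everywhere. By Fubini and Lemma 2.3,

$$\int u\,(f*\kappa_A-f)=\int F\kappa_A-F(0)=\tfrac12\operatorname{tr}\big(A\,D^2F(0)\big)+\int R\,\kappa_A .$$

In absolute value, the trace is at most $Kh^3W$. The last integral is at most $K(h^3W+h^6)$ by (2), because $\|A\|/h^2\le1$. □

**Lemma 2.5** (Tests of quadratic growth)**.** *Let $p,q$ be probability densities with a fixed bound on their third absolute moments, and suppose $W_1(p,q)\le\delta$. If $v\in C^1$ and $|\nabla v(y)|\le L(1+|y|)$, then $|\int v\,(p-q)|\le KL\sqrt\delta$.*

*Proof.* For a $W_1$-optimal coupling $(Y,Y')$,

$$|v(Y)-v(Y')|\le L|Y-Y'|\,(1+|Y|+|Y'|)\le L|Y-Y'|^{1/2}(1+|Y|+|Y'|)^{3/2}.$$

Take expectations and apply Cauchy–Schwarz. □

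## 3 The identification modulus

### 3.1 Upper bound

*Proof of Proposition 1.2.* Set $p=f*\gamma_\Sigma$, $q=g*\gamma_\Lambda$, $A=\Sigma-\Lambda$ and $W=W_2(f,g)$. The moment assumption bounds $W$ and the third moments of $p,q$ by a constant. We first show that

$$W\le K[\|A\|+\ell(\delta)].\tag{4}$$

Let $h_0=\max\{\|A\|^{1/3},\,2\sqrt S\,\ell(\delta)^{1/3}\}$. If $h_0\ge1$, then (4) follows from $W\le K$. Otherwise take any $h\in(h_0,1]$. This ensures, also when $\delta=0$, that

$$\|A\|\le h^3,\qquad e^{S/h^2}\sqrt\delta\le\delta^{1/4}.\tag{5}$$

Since $p*\kappa_{-\Lambda}=f*\kappa_A$ and $q*\kappa_{-\Lambda}=g*\kappa_0$,

$$f-g=(f-f*\kappa_A)+(p-q)*\kappa_{-\Lambda}+(g*\kappa_0-g).\tag{6}$$

Integrate (6) against the function $u$ of Lemma 2.1. The left side gives at least $W^2/4$. By Lemma 2.4, the first and last terms on the right give at most $K(h^3W+h^6)$.

The middle term gives $\int v\,(p-q)$, where $v(y)=\int u(y+z)\kappa_{-\Lambda}(z)\,dz$. Averaging $|\nabla u(0)|\le|\nabla u(x)|+|x|$ under $f$ shows that $|\nabla u(0)|\le K$. Hence, by (2),

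$$|\nabla v(y)|\le\int(K+|y|+|z|)\,|\kappa_{-\Lambda}(z)|\,dz\le Ke^{S/h^2}(1+|y|).$$

Lemma 2.5 and (5) bound the middle term by $K\delta^{1/4}$. Altogether

$$W^2\le K\big(h^3W+h^6+\delta^{1/4}\big),\qquad\text{so}\qquad W\le K\big(h^3+\delta^{1/8}\big).$$

Let $h\downarrow h_0$. Since $\delta^{1/8}\le K\ell(\delta)$ on $[0,1)$, this proves (4).

Finally, $\mathrm{Cov}(p)-\mathrm{Cov}(q)=\mathrm{Cov}(f)-\mathrm{Cov}(g)+A$. The laws $p,q$ are centered, so Lemma 2.5 with $v(y)=y_iy_j$ gives

$$\|A\|\le\|\mathrm{Cov}(f)-\mathrm{Cov}(g)\|_{\mathrm F}+K\sqrt\delta .$$

Insert into (4) the better of this bound and $\|A\|\le\|A\|_{\mathrm F}$, and use $\sqrt\delta\le K\ell(\delta)$. □

*Proof of Theorem 1.1: upper bound.* Let $X,X'$ be independent with density $e^{-V}\in\mathcal F_\zeta$. Strong convexity gives $c|X-X'|\le|\nabla V(X)-\nabla V(X')|$. By centering, Jensen's inequality and Lemma 2.2,

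$$\mathbb E|X|^3\le\mathbb E|X-X'|^3\le8c^{-3}\,\mathbb E|\nabla V(X)|^3\le K.$$

Thus Proposition 1.2 applies with $M$ depending only on $d,c,C$. Covariances in $\mathcal F_\zeta$ differ by at most $2\zeta$ in Frobenius norm. This gives (1), and with it the upper bound on $\omega$. □

### 3.2 Lower bounds

**Lemma 3.1** (An odd oscillation)**.** *Let $\varepsilon=\frac18\min\{1-c,C-1\}$, $s>0$ and $a=s/[2(1+s)]$. For each $T\ge3$ there is $f_T\in\mathcal F_0$ with*

$$W_2(f_T,\gamma_I)\ge\frac{\varepsilon}{4T^3},\qquad\Big|\frac{d(f_T*\gamma_{sI})}{d\gamma_{(1+s)I}}-1\Big|\le e^{-aT^2}.\tag{7}$$

*Proof.* Put $b=Te^{(1-T^2)/2}$, so that $0<b<1/8$. With $\phi$ the density of $\gamma_I$, define

$$r(t)=\varepsilon T^{-2}(\sin Tt-b\sin t),\qquad f_T(x)=\phi(x)\,[1+r(x_1)].$$

Each of $|r|,|r'|,|r''|$ is at most $2\varepsilon\le1/4$. Hence $f_T>0$ and $|(\log(1+r))''|\le4\varepsilon+16\varepsilon^2\le8\varepsilon$, which gives the curvature bounds.

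Let $G\sim\gamma_I$. Since $r$ is odd, $f_T$ has the same mass and second moments as $\phi$. Its mean vanishes because $\mathbb E[G_1\sin TG_1]=Te^{-T^2/2}=b\,\mathbb E[G_1\sin G_1]$. Thus $f_T\in\mathcal F_0$.

Testing against the $1$-Lipschitz function $T^{-1}\sin Tx_1$ gives

$$W_2(f_T,\gamma_I)\ge W_1(f_T,\gamma_I)\ge\frac{\varepsilon}{T^3}\Big(\frac{1-e^{-2T^2}}2-b\Big)\ge\frac{\varepsilon}{4T^3}.$$

Let $Y=G+\sqrt s\,G'$, with $G'$ an independent copy of $G$. At $y$, the density ratio in (7) equals $1+\mathbb E[r(G_1)\mid Y=y]$. Given $Y$, the variable $G_1$ is Gaussian with variance $2a$, so $|\mathbb E[\sin TG_1\mid Y]|\le e^{-aT^2}$. Also $T^{-2}b\le e^{-T^2/2}\le e^{-aT^2}$. Therefore $|\mathbb E[r(G_1)\mid Y]|\le2\varepsilon e^{-aT^2}\le e^{-aT^2}$. □

*Proof of Theorem 1.1: lower bound.* Take $\zeta_0=\min\{S,1-c\}$ and $\delta_0=\min\{e^{-3},[d(1+S)]^{-1/2}\}$.

For $0<\delta\le\delta_0$, apply Lemma 3.1 with $s=S$ and $T^2=(2/a)\log(1/\delta)\ge12$. By duality and (7),

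$$W_1(f_T*\gamma_{SI},\gamma_I*\gamma_{SI})\le e^{-aT^2}\int|y|\,d\gamma_{(1+S)I}(y)\le\delta^2\sqrt{d(1+S)}\le\delta .$$

Both inputs lie in $\mathcal F_0\subseteq\mathcal F_\zeta$, so $\omega(\zeta,\delta)\ge\frac\varepsilon4(a/2)^{3/2}\ell(\delta)$. This inequality is trivial at $\delta=0$.

Next let $t=\zeta/\sqrt d\le\zeta_0$. The laws $\gamma_I$ and $\gamma_{(1+t)I}$ belong to $\mathcal F_\zeta$, since $(1+t)^{-1}\ge1-t\ge c$. Under the respective noise covariances $SI$ and $(S-t)I$, both produce the output $\gamma_{(1+S)I}$. The triangle inequality in $L^2$, applied to any coupling, gives

$$\omega(\zeta,\delta)\ge W_2(\gamma_I,\gamma_{(1+t)I})\ge\sqrt{d(1+t)}-\sqrt d\ge\zeta/3 .$$

Averaging the two lower bounds completes the proof. □

## 4 Statistical consequences and scope

The calibration, paired-sample, single-sample and noise-shape results of [14] are its Theorems 1.2, 1.3, 5.2 and 7.1. Their proofs rely on [15] only through Theorem 1.1 and the oscillating alternatives at the standard Gaussian. Lemma 3.1 supplies those alternatives: after decreasing $a$, the bounds (7) imply the separation, $W_1$ and chi-square estimates in [14, equation (6)]. With the deductions given there, these four results no longer depend on [15].

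The theorem of [15] also allows one input to be an arbitrary isotropic log-concave density. That case is used for the rough-input results of [14], such as its Theorem 1.5. Theorem 1.1 does not need it, and we do not reprove it.

## Acknowledgements and disclosure

The problem and the statement of Theorem 1.1 are Schubr's. This note was written by an AI system.
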